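# A Short Proof of the Convergence Rate of De-biased Covariance Estimation in Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the de-biased covariance estimator for averaged stochastic gradient descent (SGD) of Wei, Zhu, Lyu and Wu (2026) and give a short, elementary proof of its mean squared error bound $n^{\alpha-1}\log n$. We write the SGD trajectory as a contraction applied to i.i.d. noise, plus a square-summable remainder. One Frobenius norm then controls the variance, the nonlinearity and the centering, and two geometric series control the bias. The published statement omits two conditions that its proof uses. We show that it is false if either is dropped, and we prove it under weaker forms of both. Our condition on the batch constant is necessary and sufficient.

## 1 INTRODUCTION

Stochastic gradient descent (Robbins and Monro, 1951) estimates the minimizer $x^*\in\mathbb R^d$ of a convex objective $F(x)=\mathbb E f(x,\xi)$ from a stream of i.i.d. copies $\xi_1,\xi_2,\dots$ of $\xi$. From a fixed point $x_0$ it computes
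$$x_i=x_{i-1}-\eta_i\nabla f(x_{i-1},\xi_i),\qquad \eta_i=\eta i^{-\alpha},\tag{1}$$
where $\eta>0$ and $\alpha\in(1/2,1)$. Under regularity conditions, the average $\bar x_n=n^{-1}\sum_{i=1}^n x_i$ satisfies $\sqrt n(\bar x_n-x^*)\Rightarrow N(0,\Sigma)$ (Polyak and Juditsky, 1992), with
$$\Sigma=A^{-1}SA^{-1},\qquad A=\nabla^2F(x^*),\qquad S=\mathbb E[\nabla f(x^*,\xi)\nabla f(x^*,\xi)^\top].$$

Confidence intervals based on this limit require an estimate of $\Sigma$. Given deterministic integers $1\le\ell_i\le i$ and batches $B_i=\{i-\ell_i+1,\dots,i\}$, Wei et al. (2026) proposed the de-biased estimator
$$\widehat\Sigma_n=\frac1n\sum_{i=1}^n\Big[\sum_{k\in B_i}(y_iy_k^\top+y_ky_i^\top)-y_iy_i^\top\Big],\qquad y_i=x_i-\bar x_n.\tag{2}$$
Their main result (Theorem 7 there) bounds its mean squared error by a multiple of $n^{\alpha-1}\log n$ when $\ell_i=Ci^\alpha\log i$ and $C>1/\eta$. It rests on a supplement of twenty numbered statements. We ask how little is needed to prove this rate.

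**Our contributions:** We prove the rate directly in $\mathbb R^d$ from four short lemmas, all proved here.

The statement itself needs a correction. The original proof uses a quadratic bound on the Taylor remainder of $\nabla F$ at $x^*$, and it needs the batch constant to be measured against the curvature, $\lambda_{\min}(A)\eta C>1$. Neither condition appears in the printed theorem, and Propositions 6 and 7 give a counterexample for each omission. Theorem 5 obtains the full rate for the same estimator, with any Taylor exponent above $1/\alpha$ and with $\lambda_{\min}(A)\eta C\ge(1-\alpha)/2$. It also gives a bound for arbitrary batch sizes.

We write $|\cdot|$ for the Euclidean norm of a vector or the operator norm of a matrix, $|\cdot|_F$ for the Frobenius norm, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Constants implied by $\lesssim$ may depend on the model, on $x_0,\eta,\alpha$, and on constants named in the hypotheses. They do not depend on $i$ or $n$.

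Section 2 discusses earlier work, Section 3 introduces the objects used in the proof, Section 4 states the results, and Section 5 concludes. The proofs are in the supplement.

## 2 BACKGROUND AND RELATED WORK

Three lines of work are relevant.

The first concerns estimation of $\Sigma$ from the iterates alone. The batch-means estimators of Chen et al. (2020) and Zhu et al. (2023) have error bounds of order $n^{(\alpha-1)/4}$, and Singh et al. (2025) study bias correction with equal batches. Ni and Huo (2026) give a minimax lower bound of order $n^{(\alpha-1)/2}$ and match it with a different, regression-based estimator. Belomestny et al. (2026) adapt that lower bound to one dimension.

The second is the analysis of (2), an estimator inspired by the construction of Xiao and Wu (2011) for stationary series. The only proof of its rate that we know is that of Wei et al. (2026). It computes the variance in a scalar Gaussian model, then passes to general noise and general dimension by comparison arguments. It next bounds, one at a time, the effects of the initial point, the state-dependent noise, the nonlinearity and the centering. We keep the principle of approximating SGD by a linear process, which goes back at least to Polyak and Juditsky (1992). We make only one approximation, and we need no Gaussian computation, autocovariance estimate or preliminary convergence rate for $x_i$ or $\bar x_n$.

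The third supplies our tools, all of which are classical. Treating lag-window estimators as quadratic forms is standard (Liu and Wu, 2010; Atchadé and Cattaneo, 2011), as are Frobenius-norm bounds for quadratic forms in independent variables (Whittle, 1960). Lemma 8 is a crude vector version of an inequality of Rio (2009). Wei et al. combine that inequality with strong convexity to bound $x_i-x^*$, and we apply the same combination to an approximation error. We also use Schur's test and the familiar telescoping of step-size products (see, e.g., Butyrin et al., 2026). What we add is the choice of filter in (4) and the observation that a square-summable error suffices for every quadratic form.

## 3 METHOD

The estimator is invariant under translations and equivariant under orthogonal maps. We may therefore assume in all calculations that $x^*=0$ and $A=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. For a sequence $z_i\in\mathbb R^d$, let $z^a=(z_{1,a},\dots,z_{n,a})^\top\in\mathbb R^n$ be the path of its $a$-th coordinate.

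### 3.1 The Estimator as a Quadratic Form

Let $W$ be the $n\times n$ matrix with $W_{ik}=1$ if $k\in B_i$ or $i\in B_k$, and $W_{ik}=0$ otherwise. Let $H=I-n^{-1}\mathbf 1\mathbf 1^\top$ be the centering projection. Then
$$n(\widehat\Sigma_n)_{ab}=(x^a)^\top HWH\,x^b,\qquad |HWH|_F^2\le|W|_F^2=\sum_{i=1}^n(2\ell_i-1).\tag{3}$$
When $\ell_i$ has order $i^\alpha\log i$, the quantity $|W|_F^2/n^2$ has order $n^{\alpha-1}\log n$, which is the target rate.

### 3.2 A Doubly Substochastic Filter

Fix a coordinate $a$ and put $\gamma_i=\min(1,\lambda_a\eta_i)$. Define
$$p_{ij}=\gamma_i\prod_{k=j}^{i-1}(1-\gamma_k)\quad(j\le i),\qquad p_{ij}=0\quad(j>i).\tag{4}$$
We write $p^a_{ij}$ when the coordinate matters, and $P_a=(p^a_{ij})_{i,j\le n}$.

The usual linearization of SGD has weights $\gamma_j\prod_{k=j+1}^i(1-\gamma_k)$. Exchanging the roles of the two endpoints makes both the rows and the columns easy to sum. Monotonicity of $\gamma_k$ and telescoping give, respectively,
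$$0\le p_{ij}\le\gamma_i(1-\gamma_i)^{i-j}\quad(j\le i),\qquad \sum_{i=j}^m p_{ij}=1-\prod_{k=j}^m(1-\gamma_k).\tag{5}$$
Thus every row and every column sums to at most one. By Cauchy–Schwarz, $|P_az|^2\le\sum_{i,j}p_{ij}z_j^2\le|z|^2$ for $z\in\mathbb R^n$. Since also $p_{ij}\le\gamma_i$, we have
$$|P_a|\le1,\qquad \sum_jp_{ij}^2\le\gamma_i.\tag{6}$$

The vectors $e_i=-A^{-1}\nabla f(0,\xi_i)$ are i.i.d. with mean zero and covariance $\Sigma$. Our only approximation is
$$u_{i,a}=\sum_{j\le i}p^a_{ij}e_{j,a},\qquad s_i=x_i-u_i,\qquad\text{so that}\qquad x^a=P_ae^a+s^a.\tag{7}$$

## 4 THEORETICAL GUARANTEE

### 4.1 Intuition for the Batch Constant

Column $j$ of (4) is the law of the first success in independent trials at times $j,j+1,\dots$ with success probabilities $\gamma_j,\gamma_{j+1},\dots$. So the $j$-th diagonal entry of $P_a^\top WP_a$ is the probability that two independent such times are at most $n$ and are paired by $W$. Before centering, this is the fraction of the variance of $e_{j,a}$ that the estimator recovers from the filtered noise.

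For $\ell_j=Cj^\alpha\log j$, the missing fraction is roughly $\exp(-\lambda_a\eta_j\ell_j)=j^{-\lambda_a\eta C}$. Comparing it with $j^{(\alpha-1)/2}$ suggests the threshold in (10) below.

### 4.2 General Convergence Analysis

**Assumption 1.** $F$ is continuously differentiable and $\mu$-strongly convex for some $\mu>0$, and $A=\nabla^2F(x^*)$ exists.

**Assumption 2.** For every $\xi$, the map $f(\cdot,\xi)$ is continuously differentiable.

**Assumption 3.** $\|\nabla f(x^*,\xi)\|_8<\infty$, and $\|\nabla f(x,\xi)-\nabla f(y,\xi)\|_4\le L|x-y|$ for all $x,y$.

**Assumption 4.** For some $\beta\in(1/\alpha,2]$, we have $|\nabla F(x)-A(x-x^*)|=O(|x-x^*|^\beta)$ as $x\to x^*$.

Assumptions 1–3 follow from those of Wei et al. (2026), who require at least eight moments in both parts of Assumption 3. They use Assumption 4 with $\beta=2$ in the proof of their Lemma 26 ("difference sequence").

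Let $\lambda_*$ be the smallest eigenvalue of $A$ that has an eigenvector $v$ with $\Sigma v\ne0$, and set $\lambda_*=\infty$ if $\Sigma=0$. In our coordinates, $\lambda_*=\min\{\lambda_a:\Sigma_{aa}>0\}$. We always have $\lambda_*\ge\lambda_{\min}(A)\ge\mu$, and $\lambda_*=\lambda_{\min}(A)$ when $S$ is nonsingular.

**Theorem 5.** *Let Assumptions 1–4 hold. For any $\eta>0$, $\alpha\in(1/2,1)$ and batch sizes $1\le\ell_i\le i$,*
$$\|\widehat\Sigma_n-\Sigma\|_2\lesssim\frac1n\Big(\sum_{i=1}^n\ell_i\Big)^{1/2}+\frac1n\sum_{i=1}^n\exp(-\lambda_*\eta_i\ell_i)+n^{\alpha-1}.\tag{8}$$
*In particular, suppose that $C>0$ and $Ci^\alpha\log i-1\le\ell_i\lesssim i^\alpha\log i$ for all large $i$. Then*
$$\mathbb E|\widehat\Sigma_n-\Sigma|^2\lesssim n^{\alpha-1}\log n\qquad(n\ge2),\tag{9}$$
*provided that*
$$\lambda_*\eta C\ge(1-\alpha)/2.\tag{10}$$

**Remark 1.** Wei et al. derive the condition $\eta C>1$ for $A=1$. They reach general $A$ by absorbing it into the step size, in the remark after their Corollary 17. This changes the condition to $\lambda_{\min}(A)\eta C>1$, which implies (10). Their printed condition $\eta C>1$ also implies (10) whenever $\lambda_{\min}(A)\ge1/4$.

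**Remark 2.** The sequence $\ell_i$ need not be monotone. The theorem therefore applies to the block-based batches that Wei et al. propose for online computation.

The next two results show that the corrections are needed. Neither is used to prove Theorem 5. In both, $\ell_i=\lfloor Ci^\alpha\log i\rfloor$ for all large $i$, with $C>0$.

**Proposition 6.** *Under Assumptions 1–4, the bound (9) fails whenever (10) fails.*

For example, take $f(x,\xi)=(x-\xi)^2/40$ with $\xi\sim N(0,1)$, and let $\alpha=3/4$, $\eta=1$ and $C=2$. All printed hypotheses of Wei et al. hold, but $\lambda_*\eta C=1/10<1/8$.

**Proposition 7.** *Let $C>1/\eta$, and let $\varepsilon_n>0$ tend to zero. There is a one-dimensional model with additive Gaussian gradient noise that satisfies Assumptions 1–3 with $\mu=A=\Sigma=1$, and for which*
$$\limsup_{n\to\infty}\|\widehat\Sigma_n-\Sigma\|_2/\varepsilon_n=\infty.$$

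This model also meets all the printed hypotheses. Existence of the Hessian at $x^*$ therefore gives no rate at all, however large $C$ is.

## 5 DISCUSSION

The proof separates SGD from the estimator. The algorithm enters only through the square-summability of $s_i$, and the batches enter only through a Frobenius norm and a trace. Since Lemma 10 holds for every deterministic weight matrix, it can be reused for other windows and batching rules.

Proposition 6 has a practical consequence: no fixed batch constant gives (9) for all curvatures. If $\lambda_*$ is unknown, one can take $\ell_i$ of order $i^\alpha\log i\,\log\log i$. By (8), this costs only a factor $\log\log n$ in (9).

# Supplementary Materials

## A PROOF SKETCH OF THE MAIN THEOREM

Lemma 9 shows that the remainder in $x^a=P_ae^a+s^a$ has bounded length, uniformly in $n$. Lemma 10 deduces that every quadratic form $(x^a)^\top Qx^b$ is within $O(|Q|_F)$ of $\Sigma_{ab}\operatorname{tr}(P_a^\top QP_b)$ in $L^2$. Lemma 11 shows that this trace is close to $n$ for $Q=W$. Centering is a perturbation of rank at most two, so it changes the trace very little.

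## B TECHNICAL SUPPLEMENT

We first record what the assumptions give. The map $G(x)=\mathbb E\nabla f(x,\xi)$ is $L$-Lipschitz, and Fubini's theorem yields $F(x+h)-F(x)=\int_0^1G(x+th)^\top h\,dt$. Hence $\nabla F=G$, and $G(0)=0$ because $x^*=0$. Since $|\nabla F(x)-Ax|\le2L|x|$ and $\beta>1$, Assumption 4 extends to
$$|\nabla F(x)-Ax|\lesssim|x|^\beta\qquad\text{for all }x.\tag{11}$$

Strong convexity gives $(x-y)^\top(\nabla F(x)-\nabla F(y))\ge\mu|x-y|^2$. For $0\le t\le\mu/L^2$ we have $1-2\mu t+L^2t^2\le(1-\mu t/2)^2$, so
$$|x-y-t(\nabla F(x)-\nabla F(y))|\le(1-\mu t/2)|x-y|.\tag{12}$$

**Lemma 8 (moment inequality).** *Let $p\in\{4,8\}$, and let $Y,Z\in L^p$ be random vectors with $\mathbb E[Z\mid Y]=0$. Then*
$$\|Y+Z\|_p^2\le\|Y\|_p^2+c_p\|Z\|_p^2,$$
*where $c_p$ does not depend on the dimension. In particular, $\|\sum_jZ_j\|_p^2\le c_p\sum_j\|Z_j\|_p^2$ for independent centered vectors $Z_j$.*

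*Proof.* The Hessian of $y\mapsto|y|^p$ has norm $p(p-1)|y|^{p-2}$. By Taylor's formula,
$$|Y+Z|^p\le|Y|^p+p|Y|^{p-2}Y^\top Z+\tbinom p2(|Y|+|Z|)^{p-2}|Z|^2.$$
The middle term has mean zero. Put $y=\|Y\|_p$, $z=\|Z\|_p$ and $c_p=2^{p-3}\binom p2$. Hölder's inequality and the binomial theorem give
$$\mathbb E|Y+Z|^p\le y^p+\tbinom p2(y+z)^{p-2}z^2\le y^p+c_p(y^{p-2}z^2+z^p)\le(y^2+c_pz^2)^{p/2}.$$
The second claim follows by induction. ∎

## C PROOF OF THEOREM 5

### C.1 The Remainder Is Square-Summable

**Lemma 9.** *We have $\sum_{i\ge1}\|s_i\|_4^2<\infty$. Consequently, $\|s^a\|_4\lesssim1$ for every $a$.*

*Proof.* Lemma 8 and (6) give $\|u_i\|_8^2\lesssim\eta_i$. Each $m_i:=\|s_i\|_4^2$ is finite, because $\|x_i\|_4\le(1+L\eta_i)\|x_{i-1}\|_4+\eta_i\|\nabla f(0,\xi)\|_4$. It thus suffices to consider large $i$, for which the minimum defining $\gamma_{i-1}$ equals $\lambda_a\eta_{i-1}$ in every coordinate and $\eta_i\le\mu/L^2$.

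Put $\theta_i=1/\eta_i-1/\eta_{i-1}$, so that $0\le\theta_i\lesssim i^{\alpha-1}$. By (4), $p_{ii}=\lambda_a\eta_i$, and for $j<i$,
$$p_{ij}=(\gamma_i/\gamma_{i-1}-\gamma_i)\,p_{i-1,j}=\{1-\eta_i(\lambda_a+\theta_i)\}\,p_{i-1,j}.$$
Hence $u_i=u_{i-1}-\eta_i\{Au_{i-1}+\theta_iu_{i-1}+\nabla f(0,\xi_i)\}$. Subtracting this from (1) gives
$$s_i=\big[s_{i-1}-\eta_i\{\nabla F(x_{i-1})-\nabla F(u_{i-1})\}\big]-\eta_ir_i-\eta_iv_i,\tag{13}$$
where
$$r_i=\nabla F(u_{i-1})-Au_{i-1}-\theta_iu_{i-1},\qquad v_i=\nabla f(x_{i-1},\xi_i)-\nabla f(0,\xi_i)-\nabla F(x_{i-1}).$$
The Taylor remainder is evaluated at $u_{i-1}$, whose moments we already know. By (11) and Assumption 3,
$$\|r_i\|_4^2\lesssim\|u_{i-1}\|_8^{2\beta}+\theta_i^2\|u_{i-1}\|_4^2\lesssim i^{-\alpha\beta}+i^{\alpha-2},\qquad \|v_i\|_4^2\le4L^2\|x_{i-1}\|_4^2\lesssim m_{i-1}+\eta_i.$$

Given $\xi_1,\dots,\xi_{i-1}$, the vector $v_i$ has mean zero and the other terms on the right of (13) are fixed. Apply Lemma 8 and (12), followed by convexity of the square. For some constant $c$,
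$$\begin{aligned}m_i&\le\big\{(1-\mu\eta_i/2)\sqrt{m_{i-1}}+\eta_i\|r_i\|_4\big\}^2+c\eta_i^2(m_{i-1}+\eta_i)\\&\le(1-\mu\eta_i/2)m_{i-1}+(2\eta_i/\mu)\|r_i\|_4^2+c\eta_i^2(m_{i-1}+\eta_i).\end{aligned}$$
Dividing by $\eta_i$ and rearranging, we obtain
$$\Big(\frac\mu2-\theta_i-c\eta_i\Big)m_{i-1}\le\frac{m_{i-1}}{\eta_{i-1}}-\frac{m_i}{\eta_i}+\frac2\mu\|r_i\|_4^2+c\eta_i^2.$$
The coefficient on the left is eventually at least $\mu/4$. On the right, the first two terms telescope, with partial sums bounded above. The last two are summable because $\alpha\beta>1$ and $1/2<\alpha<1$. Therefore $\sum_im_i<\infty$.

Finally, $\|s^a\|_4^2=\|\sum_{i\le n}s_{i,a}^2\|_2\le\sum_im_i$. ∎

### C.2 Quadratic Forms of the Trajectory

**Lemma 10.** *Uniformly over deterministic $n\times n$ matrices $Q$,*
$$\big\|(x^a)^\top Qx^b-\Sigma_{ab}\operatorname{tr}(P_a^\top QP_b)\big\|_2\lesssim|Q|_F.$$

*Proof.* Let $K=P_a^\top QP_b$. By (6), each of $K$, $QP_b$ and $Q^\top P_a$ has Frobenius norm at most $|Q|_F$. By (7),
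$$(x^a)^\top Qx^b=(e^a)^\top Ke^b+(s^a)^\top QP_be^b+(s^b)^\top Q^\top P_ae^a+(s^a)^\top Qs^b.$$
If $M$ is a deterministic matrix with columns $M_j$, then $Me^b=\sum_jM_je_{j,b}$, so Lemma 8 gives $\|Me^b\|_4\lesssim|M|_F$. The same holds for $e^a$. By Cauchy–Schwarz and Lemma 9, each of the last three terms therefore has $L^2$ norm $\lesssim|Q|_F$.

For the first term, write
$$(e^a)^\top Ke^b-\Sigma_{ab}\operatorname{tr}K=\sum_jK_{jj}(e_{j,a}e_{j,b}-\Sigma_{ab})+\sum_{j<k}K_{jk}e_{j,a}e_{k,b}+\sum_{j>k}K_{jk}e_{j,a}e_{k,b}.$$
The $e_j$ are independent and centered, so the terms within each of the three sums are orthogonal in $L^2$. Each sum thus has $L^2$ norm at most $\|e_1\|_4^2\,|K|_F$. ∎

### C.3 The Bias

**Lemma 11.** *With $\lambda=\min(\lambda_a,\lambda_b)$,*
$$0\le n-\operatorname{tr}(P_a^\top WP_b)\lesssim n^\alpha+\sum_{i=1}^n\exp(-\lambda\eta_i\ell_i).$$

*Proof.* The trace equals $\sum_{j\le n}T_j$, where $T_j=\sum_{i,k\le n}W_{ik}p^a_{ij}p^b_{kj}$. Columns sum to at most one, so $T_j\le1$.

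Let $\pi_j^a=\sum_{i\le n:\,j\in B_i}p^a_{ij}\in[0,1]$. If $j\in B_i\cap B_k$ and, say, $k\le i$, then $j\le k\le i$. This forces $k\in B_i$ and $W_{ik}=1$. Hence $T_j\ge\pi_j^a\pi_j^b$, and so
$$0\le1-T_j\le(1-\pi_j^a)+(1-\pi_j^b).$$
By the second part of (5), and then the first part and monotonicity of $\gamma_k$,
$$\sum_{j=1}^n(1-\pi_j^a)=\sum_{j=1}^n\prod_{k=j}^n(1-\gamma_k)+\sum_{i=1}^n\sum_{j\le i-\ell_i}p^a_{ij}\le\frac1{\gamma_n}+\sum_{i=1}^n(1-\gamma_i)^{\ell_i},$$
where we summed two geometric series. Now use $1/\gamma_n\lesssim n^\alpha$ and $0\le1-\gamma_i\le\exp(-\lambda_a\eta_i)$. The same argument applies to $b$. ∎

### C.4 Completion of the Proof

*Proof of Theorem 5.* Write $W-HWH=(I-H)W+HW(I-H)$. Each summand has rank at most one and operator norm at most $|W|_F$. By (6), this remains true after multiplying by $P_a^\top$ on the left and $P_b$ on the right. The trace of a rank-one matrix is bounded in absolute value by its operator norm, so
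$$|\operatorname{tr}(P_a^\top HWHP_b)-\operatorname{tr}(P_a^\top WP_b)|\le2|W|_F.$$
Combining this with (3) and Lemma 10 for $Q=HWH$ gives
$$\big\|n(\widehat\Sigma_n)_{ab}-\Sigma_{ab}\operatorname{tr}(P_a^\top WP_b)\big\|_2\lesssim\Big(\sum_{i=1}^n\ell_i\Big)^{1/2}.\tag{14}$$

If $\Sigma_{ab}=0$, then (14) already bounds the error in entry $(a,b)$. Otherwise $\Sigma_{aa}$ and $\Sigma_{bb}$ are positive, so Lemma 11 applies with $\lambda\ge\lambda_*$. Dividing by $n$ and summing over the $d^2$ entries proves (8).

For the stated batch sizes, $\sum_{i\le n}\ell_i\lesssim n^{1+\alpha}\log n$, and (10) gives $\exp(-\lambda_*\eta_i\ell_i)\lesssim i^{(\alpha-1)/2}$. All three terms in (8) are then $\lesssim n^{(\alpha-1)/2}\sqrt{\log n}$, which proves (9). ∎

## D PROOF OF AUXILIARY RESULTS

*Proof of Proposition 6.* Choose $a$ with $\lambda_a=\lambda_*$ and $\Sigma_{aa}>0$. Choose $C'>C$ such that $\kappa:=\lambda_*\eta C'<(1-\alpha)/2$. For $n/4\le j\le n/2$, put
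$$h=\lceil j^\alpha\rceil,\qquad t=\lceil C'j^\alpha\log j\rceil,\qquad J_1=[j,j+h),\qquad J_2=[j+t,j+t+h).$$
All estimates below are uniform in $j$ as $n\to\infty$.

For large $n$, both intervals lie in $[1,n]$. If $k\in J_1$ and $i\in J_2$, then $i-k>t-h\ge\ell_i$, because $\ell_i=(C+o(1))j^\alpha\log j$. Thus $W_{ik}=0$.

On $[j,j+t+h]$ we have $\gamma_k=(1+o(1))\lambda_*\eta j^{-\alpha}$. By (5), column $j$ of $P_a$ has mass $1-\exp(-\lambda_*\eta)+o(1)$ on $J_1$ and mass $j^{-\kappa+o(1)}$ on $J_2$. In the notation of Lemma 11 with $b=a$, the deficit $1-T_j$ is at least the product of these masses. All other deficits are nonnegative, so
$$n-\operatorname{tr}(P_a^\top WP_a)\ge n^{1-\kappa+o(1)}.$$
Since $1-\kappa>(1+\alpha)/2$, this dominates the right side of (14). Hence $\|\widehat\Sigma_n-\Sigma\|_2\ge n^{-\kappa+o(1)}$, and (9) fails. ∎

*Proof of Proposition 7.* For a sequence $\rho=(\rho_1,\rho_2,\dots)$ in $[0,1]$ and $\xi\sim N(0,1)$, let
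$$g_\rho(x)=x+\operatorname{sgn}(x)\sum_{k\ge1}2^{-k}(|x|-\rho_k)_+,\qquad f(x,\xi)=\int_0^xg_\rho(t)\,dt-\xi x.$$
All difference quotients of $g_\rho$ lie in $[1,2]$. Dominated convergence gives $g_\rho'(0)=1+\sum_{k:\rho_k=0}2^{-k}$. So Assumptions 1–3 hold, with moments of every order, and with $x^*=0$, $\mu=S=1$ and $L=2$.

Let $R_n(\rho)=\|\widehat\Sigma_n-1\|_2$ in this model. For fixed $n$, the function $R_n$ is continuous for the distance $\Delta=\sup_k|\rho_k-\rho_k'|$. Indeed, $\sup_x|g_\rho(x)-g_{\rho'}(x)|\le\Delta$. By induction in (1), the first $n$ iterates of the two models, driven by the same noise, differ by at most a deterministic multiple of $\Delta$. Continuity follows because $\widehat\Sigma_n$ is a quadratic form in these square-integrable iterates.

We now build $\rho$ inductively, starting from $\rho_1=1$ and $n_0=1$. Given positive $\rho_1,\dots,\rho_k$, let $\rho^{(k)}=(\rho_1,\dots,\rho_k,0,0,\dots)$. Near zero, $g_{\rho^{(k)}}(x)=(1+2^{-k})x$. Theorem 5 applies to this model and gives
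$$R_n(\rho^{(k)})\to1-(1+2^{-k})^{-2}>0.$$
Choose $n_k>n_{k-1}$ with $R_{n_k}(\rho^{(k)})>k\varepsilon_{n_k}$. Then choose $\rho_{k+1}\in(0,\rho_k]$ so small that the same inequality holds for every sequence at distance at most $\rho_{k+1}$ from $\rho^{(k)}$.

The resulting sequence $\rho$ is at distance $\rho_{k+1}$ from $\rho^{(k)}$, so $R_{n_k}(\rho)>k\varepsilon_{n_k}$ for every $k$. All its entries are positive. Hence $A=g_\rho'(0)=1$ and $\Sigma=1$, which proves the claim. ∎
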